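\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Lipschitz Constants and Approximations from Finitely Many Observations}
\author{Claude}
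\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a measurable path functional that is Lipschitz for the supremum
norm can be approximated, almost surely under a given law, by functions of
finitely many observations with the same Lipschitz constant. The functional
takes values in a real separable Banach space $B$. For real-valued c\`adl\`ag
paths the answer is yes for every $B$, with no continuity assumption in the
Skorokhod topology. For c\`adl\`ag paths in a separable Hilbert space, it
suffices to multiply the constant by $7$.

For bounded real paths that are only right-continuous, and for bounded
sequences, the answer is in general no. We show that the optimal factor is
exactly the projection constant of $B^{**}$. It equals $4/\pi$ when $B$ is the
Euclidean plane, and it is infinite when $B$ is an infinite-dimensional Hilbert
space. The full loss already occurs for paths that are continuous except at one
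deterministic time. As an application, we obtain smooth adapted approximations
of non-anticipative Lipschitz functionals with the same factors.
\end{abstract}

\section{Introduction}

This paper concerns functionals
\[
  F\colon(\X,\mu)\to B,
\]
where $\X$ is a space of bounded paths, $\mu$ is a probability measure, and $B$
is a real separable Banach space. Distances in $\X$ are measured in the
supremum norm, while measurability refers to the $\sigma$-algebra generated by
the evaluations. We consider three kinds of path space, all nonseparable:
\begin{itemize}
  \item the space $\sD(H)=D([0,1];H)$ of c\`adl\`ag paths in a real separable
        Hilbert space $H$, with $\sD=\sD(\R)$;
  \item the space $\sR$ of bounded right-continuous functions $[0,1]\to\R$;
  \item the space $\ell_\infty$ of bounded real sequences.
\end{itemize}

Mirzaei and Qiu \cite[Lemma~4.8 and Theorem~4.10]{MQ} approximate measurable
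functionals of a sequence, or of a process with one-sided continuous paths, by
smooth functions of finitely many observations. Their construction gives no
bound on the Lipschitz constant in the observed values. Their stability theory
for non-Markovian control \cite[Section~5]{MQ} uses measurable vector-valued
coefficients on $\sD(H)$ that are Lipschitz for the supremum norm. It needs a
common Lipschitz bound, and the approximating coefficients there still depend
on the whole past of the state. It is natural to ask whether the two
requirements can be met together: \emph{what does the passage to finitely many
observations cost in the Lipschitz constant?}

A \emph{cylinder map} is a map $G(\phi)=f(\phi(t_1),\dots,\phi(t_k))$, where
the times $t_i$ are deterministic and $f$ is Lipschitz for the maximum norm.
We call the pair $(F,\mu)$ \emph{$c$-approximable} if $F$ is the limit in
$\mu$-probability of cylinder maps with Lipschitz constant at most $c$. Set
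\[
  \Lambda(\X;B)=\inf\bigl\{c:\ (F,\mu)\text{ is $c$-approximable for all $\mu$
  and all measurable $1$-Lipschitz }F\bigr\}.
\]
The \emph{projection constant} $\lambda(Y)$ of a Banach space $Y$ is the
infimum of the numbers $c$ such that every Banach space containing $Y$ admits a
projection onto $Y$ of norm at most $c$. In both definitions
$\inf\varnothing=\infty$. Our main results are summarized as follows.

\begin{theorem}\label{thm:main}
Let $B\ne\{0\}$ be a real separable Banach space. Then:
\begin{enumerate}[(i)]
  \item $\Lambda(\sD;B)=1$;
  \item $\Lambda(\sD(H);B)\le7$ for every real separable Hilbert space $H$;
  \item $\Lambda(\sR;B)=\Lambda(\ell_\infty;B)=\lambda(B^{**})$. Moreover,
        there are a bounded measurable $1$-Lipschitz map $F\colon\sR\to B$ and
        a law $\mu$ such that $(F,\mu)$ is not $c$-approximable for any
        $c<\lambda(B^{**})$. This law is carried by paths that are bounded by
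        $2$ and continuous at every $t\ne1/2$.
\end{enumerate}
Whenever $\Lambda(\X;B)$ is finite, the infimum is attained. The approximants
can then be chosen smooth and convergent almost everywhere, and also convergent
in $L^p(\mu;B)$ if $F\in L^p(\mu;B)$ and $1\le p<\infty$.
\end{theorem}

For Euclidean targets, the results of Gr\"unbaum \cite{Gr} and Rutovitz
\cite{Ru} give
\[
  \lambda(\ell_2^n)=\frac{2\,\Gamma(\frac n2+1)}{\sqrt\pi\,\Gamma(\frac{n+1}2)}
  \sim\sqrt{\frac{2n}\pi}.
\]
Thus the factor in (iii) is $4/\pi$ in the plane and $3/2$ in dimension three.
In general it is finite exactly when $B$ is an $\mathcal L_\infty$-space
\cite{LR}. In particular, some bounded $1$-Lipschitz map $\sR\to\ell_2$ has no
uniformly Lipschitz approximation by cylinder maps under a suitable law. By (i),
the loss disappears completely when the paths have left limits.

The closest earlier result is the scalar case. Gigli, Suzuki, and Vincini
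\cite[Proposition~3.25 and its proof]{GSV} show that real-valued $1$-Lipschitz
cylinder functions on $\R^\N$ are dense, for convergence in measure, among the
measurable $1$-Lipschitz functions. Their setting is that of extended
metric-topological spaces, for which duality and minimax methods are developed
in \cite{AES,Sa}. The upper bound in (iii) is a short consequence of the scalar
case. To our knowledge, the matching lower bound and assertions (i) and (ii)
are new.

Two further cases are elementary for every target. For a product measure on a
cube in $\ell_\infty$, conditional expectations preserve the Lipschitz
constant. For continuous paths one can compose $F$ with polygonal
interpolation, as in \cite[Appendix~B]{CGRR}. Interpolation fails on $\sD$.
For example, if $A\subset(0,1)$ is a Borel set of irrational numbers, then
\[
  F(\phi)=\tfrac12\sup_{t\in A}|\phi(t)-\phi(t-)|
\]
is measurable and $1$-Lipschitz, but it vanishes on all step and polygonal
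interpolants with rational nodes. One can exclude such examples by working with
a separable metric of Skorokhod type, as in \cite{BLT}. We make no such
restriction. Our proof of (i) treats the jump times as measurable parameters
and applies a minimax argument twice.

Projection constants are known to govern Lipschitz \emph{extension} into
finite-dimensional spaces; see Lindenstrauss \cite{Li} and Rieffel \cite{Ri}.
We use their method of differentiating and averaging. In our problem, however,
$F$ is already defined on the whole space, so the obstruction must affect
cylinder maps and spare measurable maps. We construct a compact space whose
finite-dimensional quotients allow integration by parts, while its components
at finite distance are metric trees. The idea behind this space comes from the
theorem of Le Donne and Z\"ust \cite{LZ}, based on Hambly and Lyons \cite{HL},
that the inverse limit of the free Carnot groups is a metric tree. We use a
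compact variant and prove the required tree property directly.

Section~\ref{sec:prelim} contains three auxiliary lemmas.
Section~\ref{sec:seq} proves assertion (iii), and Section~\ref{sec:cadlag}
proves assertions (i) and (ii). Section~\ref{sec:adapted} applies the results
to adapted approximation. No set-theoretic assumption beyond ZFC is used.

\section{Preliminaries}\label{sec:prelim}

\subsection{Path spaces and smooth cylinder maps}

We write $\|\cdot\|$ for the supremum norm of a path and $|\cdot|$ for the
norms of $B$ and $H$. Finite products carry the maximum norm. Let
$Q_n=2^{-n}\mathbb Z\cap[0,1]$ and $Q=\bigcup_nQ_n$. By right-continuity,
restriction to $Q$ is an isometry on $\sR$ and on $\sD(H)$, and the evaluations
at points of $Q$ generate their $\sigma$-algebras. On $\sD(H)$ this is the
Borel $\sigma$-algebra of the Skorokhod topology.

We shall use the following elementary fact, which is proved by restricting to
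segments. If every point $\phi$ of a convex set has a neighborhood on which
$|G(\psi)-G(\phi)|\le c\|\psi-\phi\|$, then $G$ is $c$-Lipschitz on that set.

A cylinder map of real paths is \emph{smooth} if $f\in C_c^\infty(\R^k;B)$. For
$H$-valued paths, we require $f$ to be a $C_c^\infty$ function of the
orthogonal projections of its arguments onto a finite-dimensional subspace. The
next lemma proves the last two sentences of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:smooth}
Let $c>0$. Suppose that for every $\eps>0$ there is a cylinder map $G$ with
$\Lip(G)\le c+\eps$ and $\mu(|G-F|>\eps)\le\eps$. Then $F$ is the almost
everywhere limit of smooth $c$-Lipschitz cylinder maps. If $F\in L^p(\mu;B)$
with $1\le p<\infty$, they can be chosen to converge in $L^p$ as well.
\end{lemma}

\begin{proof}
Given $M,\eps>0$, take a smooth compactly supported
$w\colon[0,\infty)\to[0,1]$ with $w=1$ on $[0,M]$ and $r|w'(r)|\le\eps$. The
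map $T(y)=w(|y|)y$ is bounded and $(1+\eps)$-Lipschitz on $B$, and
$|T(y)-y|\le|y|\1_{\{|y|>M\}}$. For large $M$, the map $T\circ F$ is therefore
close to $F$ in probability, and in $L^p$ if $F\in L^p$. By bounded
convergence, the maps $T\circ G$ approximate $T\circ F$ in $L^p$.

We may thus work with bounded cylinder maps. Compose them with
finite-dimensional projections if the paths are $H$-valued, and mollify.
Neither operation increases the Lipschitz constant. Next multiply by
$\chi(\cdot/r)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals
$1$ near the origin. This adds $O(1/r)$ to the constant. Finally, multiply by a
scalar close to $1$ to bring the constant down to $c$. Each step causes an
arbitrarily small error, and a subsequence converges almost everywhere.
\end{proof}

\subsection{Projection constants}

Let $V$ be a finite-dimensional subspace of $B$, with inclusion
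$\iota_V\colon V\to B$. For a linear map $A\colon V\to B$, put
\[
  \gamma(A)=\inf\bigl\{\|S\|\,\|J\|:\ A=SJ,\ J\colon V\to\ell_\infty^k,\
  S\colon\ell_\infty^k\to B\text{ linear},\ k\in\N\bigr\}.
\]
Taking direct sums of factorizations shows that $\gamma$ is a norm. It is
equivalent to the operator norm, because $V$ is isomorphic to
$\ell_\infty^{\dim V}$. We recall a standard description of $\lambda(B^{**})$.

\begin{lemma}\label{lem:lambda}
We have $\lambda(B^{**})=\sup_V\gamma(\iota_V)$, where $V$ ranges over the
finite-dimensional subspaces of $B$.
\end{lemma}

\begin{proof}
Let $c>\lambda(B^{**})$, and choose $J\colon V\to\ell_\infty^k$ with
$|v|\le|Jv|\le(1+\eps)|v|$. Embed $B^{**}$ in a space $\ell_\infty(I)$, apply
the Hahn--Banach theorem in each coordinate, and project back. This extends
$J^{-1}$ to an operator $\ell_\infty^k\to B^{**}$ of norm at most $c$. The
principle of local reflexivity \cite{LR} gives an operator of norm at most
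$1+\eps$ from its range into $B$ that fixes $V$. Hence
$\gamma(\iota_V)\le(1+\eps)^2c$.

Conversely, suppose that $\iota_V=S_VJ_V$ with $\|J_V\|\le1$ and $\|S_V\|\le c$
for every $V$. Take an ultraproduct along the directed set of subspaces, and
weak$^*$ limits in $B^{**}$. This factors the canonical map $B\to B^{**}$
through a space $C(K)$, with product of norms at most $c$. Pass to second
adjoints and compose with the canonical projection $B^{****}\to B^{**}$. We
obtain such a factorization of the identity of $B^{**}$ through $C(K)^{**}$.
Operators into $C(K)^{**}$ extend to larger spaces with the same norm, so
$\lambda(B^{**})\le c$.
\end{proof}

\subsection{A minimax lemma}

The following form of the minimax theorem turns bounds in mean into bounds at
every point.

\begin{lemma}\label{lem:minimax}
Let $K$ be a nonempty compact metric space, $\mathcal G$ a convex set, and
$\eta>0$. Let $\Psi\colon\mathcal G\times K\to[0,\infty)$ be convex in the
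first variable and upper semicontinuous in the second. Suppose that for every
Borel probability measure $\nu$ on $K$ there is $G\in\mathcal G$ with
$\int\Psi(G,\cdot)\,d\nu<\eta$. Then some $G\in\mathcal G$ satisfies
$\Psi(G,\cdot)<\eta$ on $K$.
\end{lemma}

\begin{proof}
The set $\mathcal A$ of all $h\in C(K)$ that dominate some $\Psi(G,\cdot)$ is
nonempty and convex. If the conclusion fails, it is disjoint from the open
convex set $\{h:\max h<\eta\}$. A separating functional is necessarily
positive. After normalization, it is a probability measure $\nu$ with
$\int h\,d\nu\ge\eta$ for all $h\in\mathcal A$. Each $\Psi(G,\cdot)$ is a
decreasing limit of continuous functions, so $\int\Psi(G,\cdot)\,d\nu\ge\eta$
for all $G$. This contradicts the hypothesis.
\end{proof}

\section{Bounded sequences and right-continuous observations}\label{sec:seq}

In this section we prove Theorem~\ref{thm:main}(iii). The first subsection
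gives the upper bound, and the other three construct the extremal example.

\subsection{The upper bound}

We begin with the known scalar case (cf.~\cite{GSV}) and include a proof that
covers $\sR$.

\begin{lemma}\label{lem:scalar}
Let $\X$ be $\ell_\infty$ or $\sR$, and let $F\colon\X\to\R$ be measurable and
$1$-Lipschitz. Then $(F,\mu)$ is $1$-approximable for every $\mu$.
\end{lemma}

\begin{proof}
Regard $\X$ as a subset of $\R^Q$ with the product topology, after relabeling
the coordinates if $\X=\ell_\infty$. The set $\ell_\infty$ is Borel. A bounded
function on $Q$ belongs to $\sR$ exactly when it has a right limit at every
$t\in[0,1)$, equal to its value if $t\in Q$. Thus $\sR$ is coanalytic, and
hence universally measurable. By Lusin's theorem, for $\eps>0$ there are a cube
$Z=[-M,M]^Q$ and a nonempty compact set $K\subset\X\cap Z$ such that
$\mu(K)>1-\eps$ and $F|_K$ is continuous. The function
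\[
  \widehat F(x)=\min_{y\in K}\bigl(F(y)+\|x-y\|\bigr),\qquad x\in Z,
\]
is bounded, lower semicontinuous, $1$-Lipschitz, and equal to $F$ on $K$.

Let $\mathcal G$ consist of the continuous functions $G$ on $Z$ that depend on
finitely many coordinates and satisfy $\int_K|G-F|\,d\mu<\eps^2$. On
$Z\times Z$ put
\[
  \Psi(G,(x,y))=\bigl(|G(x)-G(y)|-\|x-y\|\bigr)^+ .
\]
Given $\nu$ with marginals $\nu_1,\nu_2$, approximate $\widehat F$ in
$L^1(\mu|_K+\nu_1+\nu_2)$ by continuous functions of finitely many coordinates.
This verifies the hypothesis of Lemma~\ref{lem:minimax} with $\eta=\eps$. We
obtain $G\in\mathcal G$ with $|G(x)-G(y)|\le\|x-y\|+\eps$ for all $x,y\in Z$.
Here $\|x-y\|$ can be replaced by the maximum $\|x-y\|_I$ over the finite set
$I$ of coordinates used by $G$. Then
$G'(x)=\min_{y\in Z}(G(y)+\|x-y\|_I)$ is a $1$-Lipschitz cylinder function
within $\eps$ of $G$ on $Z$. It satisfies $\mu(|G'-F|>2\eps)\le2\eps$.
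\end{proof}

\begin{proposition}\label{prop:upper}
If $\X$ is $\ell_\infty$ or $\sR$, then $\Lambda(\X;B)\le\lambda(B^{**})$.
\end{proposition}

\begin{proof}
Let $c>\lambda(B^{**})$, and let $F$ be measurable and $1$-Lipschitz. Since $B$
is separable, some finite-dimensional subspace $V$ satisfies
$\mu(\dist(F,V)>\eps)<\eps$. By Lemma~\ref{lem:lambda}, $\iota_V=SJ$ with
$\|J\|\le1$ and $\|S\|\le c$. Extend $J$ to $B$ with the same norm. Then
$|SJy-y|\le(c+1)\dist(y,V)$ for $y\in B$. Applying Lemma~\ref{lem:scalar} to
each coordinate gives $1$-Lipschitz cylinder maps $G\colon\X\to\ell_\infty^k$
that approximate $JF$. The maps $SG$ are $c$-Lipschitz and approximate $SJF$.
Now let $\eps\to0$.
\end{proof}

\subsection{A compact space partitioned into trees}

Fix a finite-dimensional subspace $V\ne\{0\}$ of $B$, with closed unit ball
$V_1$. Let $\T=\R/\mathbb Z$, and consider the compact metrizable spaces
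\[
  \sM=V_1\times\T^\N,\qquad \sM_n=V_1\times\T^n .
\]
Points of $\sM$ are written $p=(x,\theta_1,\theta_2,\dots)$. Choose a dense
sequence $(\omega_j)$ in $C(\sM;V^*)$ such that
\begin{equation}\label{eq:triangular}
  \omega_j\text{ depends only on }x,\theta_1,\dots,\theta_{j-1}.
\end{equation}
To do so, take a dense sequence of maps that each depend on finitely many
coordinates, and insert zeros to delay its terms.

A curve $\alpha=(x,\theta)$ in $\sM$ is \emph{horizontal} if each coordinate is
Lipschitz and $\dot\theta_j=\omega_j(\alpha)\dot x$ almost everywhere for every
$j$. Its length is $\int|\dot x|\,dt$. Let $d(p,q)\in[0,\infty]$ be the infimum
of the lengths of horizontal curves from $p$ to $q$. Also put
\begin{equation}\label{eq:dn}
  d_n(p,q)=\inf\int\Bigl(|\dot x|
  +n\sum_{j\le n}\bigl|\dot\theta_j-\omega_j(\alpha)\dot x\bigr|\Bigr)\,dt,
\end{equation}
where $\alpha$ now ranges over all Lipschitz curves in $\sM_n$ that join the
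projections of $p$ and $q$. Each $d_n$ is a continuous pseudometric, Lipschitz
for the flat metric of $\sM_n$. Clearly $d_n\le d_{n+1}\le d$.

\begin{lemma}\label{lem:tree}
The following statements hold.
\begin{enumerate}[(a)]
  \item We have $d=\sup_nd_n$, and $d$ separates points. Two points at distance
        $\ell<\infty$ are joined by a \emph{geodesic}, that is, a horizontal
        curve $(q_s)_{0\le s\le\ell}$ of unit speed with $d(q_s,q_t)=|t-s|$.
  \item For every geodesic $(q_s)_{0\le s\le\ell}$ and every $p$ with
        $d(q_0,p)<\infty$,
        \begin{equation}\label{eq:tree}
          d(q_s,p)\le\max\bigl\{d(q_0,p)-s,\ d(q_\ell,p)-(\ell-s)\bigr\}.
        \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\ell=\sup_nd_n(p,q)<\infty$. Choose admissible curves
$\alpha^n\colon[0,1]\to\sM_n$, parametrized so that the integrand in
\eqref{eq:dn} is at most $\ell+1/n$. Each fixed coordinate of these curves is
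uniformly Lipschitz. Along a diagonal subsequence, every coordinate converges
uniformly and its derivative converges weak$^*$ in $L^\infty$. Call the limit
$\alpha$. For each $j$, we have $\omega_j(\alpha^n)\to\omega_j(\alpha)$
uniformly, while
$|\dot\theta_j^n-\omega_j(\alpha^n)\dot x^n|\le(\ell+1)/n$ for $n\ge j$. Hence
$\alpha$ is a horizontal curve from $p$ to $q$ with $|\dot x|\le\ell$. It
follows that $d(p,q)=\ell$. If $\ell=0$, then $\alpha$ is constant. Otherwise,
rescaling time makes it a geodesic.

(b) We first show that there is no simple closed horizontal curve of unit
speed. If $\alpha$ is a closed horizontal curve, then
$\int\omega_j(\alpha)\dot x\,dt\in\mathbb Z$ for every $j$. By density, the
linear functional $\omega\mapsto\int\omega(\alpha)\dot x\,dt$ on $C(\sM;V^*)$
is integer-valued, so it is zero. If $\alpha$ is simple, Tietze's theorem shows
that every continuous periodic $V^*$-valued function has the form
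$\omega\circ\alpha$. Thus $\dot x=0$ almost everywhere, as claimed.

Choose geodesics from $q_0$ to $p$ and from $q_\ell$ to $p$, and let $\Gamma$
be their union. Any two distinct points of $\Gamma$ are joined by a simple
horizontal arc in $\Gamma$. This is clear if they lie on one geodesic.
Otherwise, follow the first geodesic towards $p$ until it first meets the
second, and then follow the second.

Suppose that $q_s\notin\Gamma$. As $\Gamma$ is compact and contains $q_0$ and
$q_\ell$, there are $s'<s<s''$ such that $q_{s'},q_{s''}\in\Gamma$ and
$q_t\notin\Gamma$ for $s'<t<s''$. Joining $q_{s''}$ to $q_{s'}$ inside $\Gamma$
produces a simple closed horizontal curve, which is impossible. So $q_s$ lies
on one of the two chosen geodesics. Accordingly, $d(q_s,p)$ equals one of the
two numbers on the right of \eqref{eq:tree}.
\end{proof}

Fix $\delta\in(0,1/2]$, and set $R=16/\delta^2$ and $\rho=d\wedge R$. By
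Lemma~\ref{lem:tree}(a), $\rho$ is a lower semicontinuous metric on $\sM$. Let
$(p_k)$ be a dense sequence in $\sM$, and list the functions
$d_n(\cdot,p_k)\wedge R$, $n,k\ge1$, as $u_1,u_2,\dots$. The map
$u=(u_i)\colon\sM\to[0,R]^\N$ is continuous for the product topology, and
\begin{equation}\label{eq:isometry}
  \|u(p)-u(q)\|=\rho(p,q).
\end{equation}
Here one inequality is the triangle inequality, and the other follows by
letting $p_k$ tend to $q$.

\subsection{A measurable extension with constant close to one}

\begin{proposition}\label{prop:extension}
There is a measurable $(1+2\delta)$-Lipschitz map
$F_{V,\delta}\colon\ell_\infty\to V_1$ that vanishes outside a bounded set and
satisfies $F_{V,\delta}(u(p))=x(p)$ for every $p\in\sM$.
\end{proposition}

\begin{proof}
For $z\in\ell_\infty$ and $q\in\sM$, define
\[
  r(z)=\min_{p\in\sM}\|z-u(p)\|,\qquad
  \Phi_z(q)=\sup_{p\in\sM}\bigl[\rho(q,p)-(1+\delta)\|z-u(p)\|\bigr].
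\]
The minimum exists by compactness and lower semicontinuity. The function $r$ is
$1$-Lipschitz, and it is lower semicontinuous for the product topology. Each
$\Phi_z$ is lower semicontinuous, so it attains its minimum. Moreover,
\begin{equation}\label{eq:Philip}
  |\Phi_z-\Phi_{z'}|\le(1+\delta)\|z-z'\|.
\end{equation}
Let $O=\{z:r(z)<1/\delta\}$.

\emph{Step 1: the minimizer of $\Phi_z$.}
Fix $z\in O$, write $r=r(z)$, and choose $p_0$ with $\|z-u(p_0)\|=r$. The
triangle inequality and \eqref{eq:isometry} give
\begin{equation}\label{eq:far}
  \rho(q,p)-(1+\delta)\|z-u(p)\|\le\rho(q,p_0)+r-\delta\|z-u(p)\|.
\end{equation}
The term $p=p_0$ in the supremum defining $\Phi_z(q)$ is at least
$\rho(q,p_0)-2r$. By \eqref{eq:far}, the supremum can therefore be restricted
to those $p$ with $\|z-u(p)\|\le3r/\delta$. All these points belong to
\[
  W=\{q:\rho(q,p_0)\le R/4\}.
\]
On $W\times W$ we have $\rho=d$. By \eqref{eq:tree} with $p=p_0$, a geodesic
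with endpoints in $W$ stays in $W$. Taking suprema in \eqref{eq:tree}, we find
that along such a geodesic
\begin{equation}\label{eq:Phitree}
  \Phi_z(q_s)\le\max\bigl\{\Phi_z(q_0)-s,\ \Phi_z(q_\ell)-(\ell-s)\bigr\}.
\end{equation}

Let $\zeta$ minimize $\Phi_z$ on $\sM$. Since $\Phi_z(p_0)\le r$ by
\eqref{eq:far}, we have $\rho(\zeta,p_0)\le3r$, and so $\zeta\in W$. Apply
\eqref{eq:Phitree} with $q_0=\zeta$ and $s>0$. The first number in the maximum
is smaller than $\min\Phi_z$, so the second is at least $\Phi_z(\zeta)$.
Letting $s\downarrow0$ gives
\begin{equation}\label{eq:growth}
  \Phi_z(q)\ge\Phi_z(\zeta)+d(\zeta,q),\qquad q\in W.
\end{equation}
In particular, the minimizer $\zeta=\zeta(z)$ is unique. The case $r=0$ shows
that $\zeta(u(p))=p$.

\emph{Step 2: dependence on $z$.}
Let $z,z'\in O$ with $\|z-z'\|\le2$, and use primes for the objects attached to
$z'$. Then
\[
  \rho(\zeta',p_0)\le3r'+(r'+2+r)\le7/\delta\le R/4 .
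\]
Thus $\zeta'\in W$, and likewise $\zeta\in W'$. Add the two corresponding
instances of \eqref{eq:growth} and use \eqref{eq:Philip}. This yields
\begin{equation}\label{eq:zetalip}
  |x(\zeta)-x(\zeta')|\le d(\zeta,\zeta')\le(1+\delta)\|z-z'\|.
\end{equation}
Define $F_{V,\delta}(z)=(1-\delta r(z))\,x(\zeta(z))$ on $O$, and
$F_{V,\delta}=0$ elsewhere. For two points of $O$ at distance at most $2$, the
Lipschitz bound follows from \eqref{eq:zetalip}. For points at distance greater
than $2$, it follows from $|F_{V,\delta}|\le1$. If $z\in O$ and $z'\notin O$,
then $|F_{V,\delta}(z)|\le\delta(r(z')-r(z))\le\delta\|z-z'\|$.

\emph{Step 3: measurability.}
With the product topology, $\ell_\infty$ is a $\sigma$-compact subset of
$\R^\N$, and $O$ is Borel. The set $\{(z,q):\Phi_z(q)>s\}$ is a projection of
\[
  \bigcup_{a\in\mathbb Q}\bigl\{(z,q,p):\rho(q,p)>a,\
  (1+\delta)\|z-u(p)\|\le a-s\bigr\}.
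\]
Each set in this union is the intersection of an open and a closed set, so it
is $\sigma$-compact. Hence $\Phi$ is jointly Borel. A Borel set with compact
sections has a Borel projection \cite[Theorem~18.18]{Ke}. Applying this to the
sets $\{(z,q):\Phi_z(q)\le s\}$ shows that $z\mapsto\min\Phi_z$ is Borel. The
graph $\{(z,q):z\in O,\ \Phi_z(q)=\min\Phi_z\}$ of $\zeta$ is therefore Borel.
A map between standard Borel spaces with a Borel graph is Borel
\cite[Theorem~14.12]{Ke}, so $F_{V,\delta}$ is measurable.
\end{proof}

\subsection{The obstruction for cylinder maps}

Let $\mathfrak m$ be the product of normalized Lebesgue measure on $V_1$ and
Haar measure on $\T^\N$.

\begin{proposition}\label{prop:obstruction}
Let $G_l\colon\ell_\infty\to B$ be $c$-Lipschitz cylinder maps such that
$G_l\circ u\to x$ in $\mathfrak m$-probability. Then $c\ge\gamma(\iota_V)$.
\end{proposition}

\begin{proof}
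After mollification, we may assume that each $G_l$ is a $C^1$ function of
finitely many coordinates. The range of $u$ is bounded, so the maps
$G_l\circ u$ have uniformly bounded oscillation. Their convergence in
probability then makes them uniformly bounded, and they converge in $L^1$.

Fix a smooth $\chi\ge0$ with compact support in the interior of $V_1$ and with
$\int\chi(x)\,d\mathfrak m=1$. Define linear maps $A_l\colon V\to B$ by
\[
  A_lv=-\int\partial_v\chi(x)\,G_l(u(p))\,\mathfrak m(dp).
\]
Since $-\int\partial_v\chi(x)\,x\,d\mathfrak m=v$, we have $A_l\to\iota_V$ in
norm. It suffices to show that $\gamma(A_l)\le c$.

Write $G_l\circ u=f(u_1,\dots,u_k)$. For some $n$, all of $u_1,\dots,u_k$ are
functions on $\sM_n$ that are $1$-Lipschitz for $d_n$. For $v\in V$, consider
the vector field
\[
  D_v=\partial_v+\sum_{j\le n}\bigl(\omega_j(p)v\bigr)\,\partial_{\theta_j}
\]
on $\sM_n$. The straight segment that starts at an interior point $p$ with
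velocity $D_v(p)$ and has duration $s$ costs $s|v|+o(s)$ in \eqref{eq:dn}. By
Rademacher's theorem, the operator
\[
  J_p\colon V\to\ell_\infty^k,\qquad J_pv=\bigl(D_vu_i(p)\bigr)_{i\le k},
\]
is therefore defined for almost every $p$, and $\|J_p\|\le1$.

By \eqref{eq:triangular}, the function $\chi(x)\,\omega_j(p)v$ does not depend
on $\theta_j$. Integration by parts and the chain rule give
\[
  A_lv=\int\chi(x)\,D_v(G_l\circ u)\,d\mathfrak m
      =\int\chi(x)\,f'\bigl(u_1(p),\dots,u_k(p)\bigr)J_pv\,\mathfrak m(dp).
\]
Here $\|f'\|\le c$ as an operator from $\ell_\infty^k$ to $B$. Thus $A_l$ is an
average of operators whose $\gamma$-norm is at most $c$. Since $\gamma$ is an
equivalent norm, $\gamma(A_l)\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
In view of Proposition~\ref{prop:upper}, it remains to construct the extremal
pairs. By Lemma~\ref{lem:lambda}, there are subspaces $V^j$ with
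$\gamma(\iota_{V^j})\to\lambda(B^{**})$. Take $\delta_j\downarrow0$, and let
$u^j$, $\mathfrak m_j$, and $F_j=F_{V^j,\delta_j}$ be the objects constructed
above. Choose $s_j\in(0,1]$ so that the range of $u^j$ and the set
$\{F_j\ne0\}$ lie in the ball of radius $1/(4s_j)$ about the origin. With $e_j$
the unit vectors of $\ell_\infty$, put
\[
  F^\circ(z)=\sum_{j\ge1}\frac{s_j}{1+2\delta_j}\,
  F_j\Bigl(\frac{z-e_j}{s_j}\Bigr),\qquad
  \mu^\circ=\sum_{j\ge1}2^{-j}\,(e_j+s_ju^j)_\#\mathfrak m_j .
\]
The summands of $F^\circ$ are $1$-Lipschitz, and their supports are at mutual
distance at least $1/2$. Thus $F^\circ$ is bounded, measurable, and
$1$-Lipschitz. Suppose that $(F^\circ,\mu^\circ)$ is $c$-approximable.
Restrict to the $j$th part of $\mu^\circ$ and rescale.
Proposition~\ref{prop:obstruction} gives
$c(1+2\delta_j)\ge\gamma(\iota_{V^j})$. Letting $j\to\infty$, we obtain
$c\ge\lambda(B^{**})$.

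To pass to $\sR$, let $t_k=1/2-2^{-k}$ for $k\ge1$. For $z\in\ell_\infty$, let
$\mathcal Iz$ be the path that equals $z_k$ at $t_k$, is affine on each
$[t_k,t_{k+1}]$, and vanishes on $[1/2,1]$. Set
\begin{equation}\label{eq:extremal}
  F^*(\phi)=F^\circ\bigl((\phi(t_k))_{k\ge1}\bigr),\qquad
  \mu^*=\mathcal I_\#\mu^\circ .
\end{equation}
Then $F^*\circ\mathcal I=F^\circ$. If $G$ is a $c$-Lipschitz cylinder map on
$\sR$, then $G\circ\mathcal I$ is one on $\ell_\infty$. Hence $(F^*,\mu^*)$ has
all the stated properties.
\end{proof}

\section{C\`adl\`ag observations}\label{sec:cadlag}

We now prove Theorem~\ref{thm:main}(i) and (ii). A c\`adl\`ag path is close to
a step path, which is described by finitely many values and jump times. The
functional $F$ depends on the jump times only measurably, and finitely many
observations locate them only approximately. The first subsection removes this
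dependence on exact locations. The second constructs cylinder maps whose global
constant is about $7$ and whose local constant, for real paths, is about $1$
near most paths. The third converts the local bound into a global one.

\subsection{Locally constant dependence on the jump times}

An approximation in the jump times must respect one constraint: the time of a
jump becomes irrelevant when that jump is switched off. In the next lemma, the
projection $P_i$ switches off the $i$th jump.

\begin{lemma}\label{lem:times}
Let $\mathcal X$ be a separable normed space with commuting bounded projections
$P_1,\dots,P_N$, and let $\mathsf C=\{0,1\}^\N$. Call a family
$(f_\tau)_{\tau\in\mathsf C^N}$ in $\mathcal X$ \emph{consistent} if, for each
$i$, the vector $P_if_\tau$ does not depend on $\tau_i$.

Let $(f_\tau)$ be a bounded Borel consistent family with convex hull
$\mathcal W$. For every Borel probability measure $\sigma$ on $\mathsf C^N$ and
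every $\delta>0$, there is a locally constant consistent family
$(\tilde f_\tau)$ such that
\[
  \int\|\tilde f_\tau-f_\tau\|_{\mathcal X}\,\sigma(d\tau)<\delta
  \qquad\text{and}\qquad
  \dist(\tilde f_\tau,\mathcal W)<\delta\quad\text{for every }\tau .
\]
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,N\}$, put
$P^I=\prod_{i\in I}(1-P_i)\prod_{i\notin I}P_i$. These projections sum to the
identity, and $P^If_\tau$ depends only on $\tau_I=(\tau_i)_{i\in I}$.

Let $\nu$ be any Borel probability measure on $\mathsf C^N$. The clopen sets
form an algebra that generates the Borel sets. We can therefore approximate
$P^If_\tau$ in $L^1(\sigma+\nu;\mathcal X)$ by a locally constant function
$h^I(\tau_I)$. The family $\sum_IP^Ih^I(\tau_I)$ is locally constant and
arbitrarily close to $(f_\tau)$ in this space. It is consistent because
$P_iP^I=0$ for $i\in I$.

Now let $\mathcal G$ be the convex set of locally constant consistent families
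that satisfy the first required inequality, and put
$\Psi(\tilde f,\tau)=\dist(\tilde f_\tau,\mathcal W)$. This function is convex
in $\tilde f$, continuous in $\tau$, and at most
$\|\tilde f_\tau-f_\tau\|_{\mathcal X}$. Lemma~\ref{lem:minimax} gives the
conclusion.
\end{proof}

\subsection{Global and local Lipschitz estimates}

Let $E$ be a finite-dimensional Euclidean space. Write $E_r$ for its closed
ball of radius $r$ and $\Pi_r$ for the nearest-point projection onto $E_r$.
Both $\Pi_r$ and $\mathrm{id}-\Pi_r$ are $1$-Lipschitz, and
\[
  |\Pi_rv-\Pi_{r'}v|\le|r-r'|,\qquad |v-\Pi_rv|=(|v|-r)^+ .
\]

Fix $m\ge1$ and $\delta>0$, and put $N=2^m$ and $s_i=i/N$. We call the
intervals $[s_{i-1},s_i]$ \emph{cells}. For $\phi\colon Q\to E$, define
\[
  L_i(\phi)=\bigl\{q\in Q\cap[s_{i-1},s_i):\
  \diam\phi(Q\cap[s_{i-1},q])\le\delta\bigr\}.
\]
This is an initial segment of $Q\cap[s_{i-1},s_i]$ that contains $s_{i-1}$ but
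not $s_i$. We call $\phi$ \emph{$(m,\delta)$-tame} if, for every $i$, its
oscillation on the complementary final segment is also at most $\delta$.

For each $n\ge m$, exactly one dyadic interval of length $2^{-n}$ in the $i$th
cell has its left endpoint in $L_i(\phi)$ and its right endpoint outside. These
intervals are nested, and we denote their sequence by $\tau_i(\phi)$. We
identify the nested sequences of closed dyadic intervals in a cell with
$\mathsf C$, and we write $\bar\tau_i$ for the common point of a sequence
$\tau_i$. The map $\phi\mapsto\tau(\phi)\in\mathsf C^N$ and the set of tame
functions are Borel for the product topology.

Call $\phi\colon Q\to E$ \emph{regulated} if it has one-sided limits along $Q$
at every point of $[0,1]$. Restrictions of c\`adl\`ag paths and functions of
bounded variation are regulated.

\begin{lemma}\label{lem:tame}
A regulated function is $(m,\delta)$-tame for all sufficiently large $m$.
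\end{lemma}

\begin{proof}
By compactness, there is a finite set $A\subset[0,1]$ such that $\phi$
oscillates by at most $\delta$ on each component of $[0,1]\setminus A$. For
large $m$, each cell contains at most one point of $A$, and the dyadic points
of $A$ lie in $Q_m$. Split $Q\cap[s_{i-1},s_i]$ at the point of $A$ if that
point is interior, and hence not dyadic. If it is an endpoint, split off this
endpoint. If there is no such point, split off $s_i$. In each case we obtain
nonempty initial and final segments with oscillation at most $\delta$. The
initial one is contained in $L_i(\phi)$, so $\phi$ is tame.
\end{proof}

Fix $M>0$ and let $Z=E_M^Q$, a convex set that is compact in the product
topology. For a cylinder map $G$ on $Z$, put
\[
  \lip G(\phi)=\lim_{r\downarrow0}
  \Lip\bigl(G|_{\{\psi\in Z:\|\psi-\phi\|<r\}}\bigr).
\]
This quantity is convex in $G$. It can be computed in the finitely many
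coordinates used by $G$, so it is upper semicontinuous in $\phi$ for the
product topology.

\begin{proposition}\label{prop:local}
Let $F\colon\sD(E)\to B$ be measurable and $1$-Lipschitz, and let $\mu$ be
carried by paths with values in $E_M$. Let $\nu$ be a Borel probability measure
on $Z$ carried by regulated functions, and let $0<\delta<1/4$. Then there is a
cylinder map $G\colon Z\to B$ such that
\[
  \Lip(G)\le7+4\delta,\qquad \int|G-F|\,d\mu\le13\delta .
\]
If $E=\R$, then in addition $\nu(\lip G>1+4\delta)\le\delta$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tame}, we can choose $m$ so that the functions that are not
$(m,\delta)$-tame have measure at most $\delta/(2M+1)$ under both $\mu$ and
$\nu$.

\emph{Step 1: a family of finite-dimensional maps.}
For $a=(a_0,\dots,a_N)\in E^{N+1}$ and $g\in\R^N$, put
\begin{equation}\label{eq:b}
  v_i=a_i-a_{i-1},\qquad
  b_i=a_{i-1}+\Pi_{(g_i-\delta)^+}\bigl(v_i-\Pi_{8\delta}v_i\bigr).
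\end{equation}
The point $b_i$ lies on the segment from $a_{i-1}$ to $a_i$, and it equals
$a_{i-1}$ if $g_i\le\delta$. For $\tau\in\mathsf C^N$, let $\Sigma_\tau(a,g)$
be the c\`adl\`ag path that equals $a_{i-1}$ on $[s_{i-1},\bar\tau_i)$, equals
$b_i$ on $[\bar\tau_i,s_i)$, and equals $a_N$ at time $1$. It depends
measurably on $(\tau,a,g)$, and
\[
  \|\Sigma_\tau(a,g)-\Sigma_\tau(a',g')\|\le3|a-a'|+|g-g'|.
\]
Let $f_\tau$ be the convolution of $F\circ\Sigma_\tau$ with a fixed smooth
probability density supported in the ball of radius $\delta/2$. Then
\begin{equation}\label{eq:ftau}
  |f_\tau(a,g)-f_\tau(a',g')|\le3|a-a'|+|g-g'|,\qquad
  |f_\tau-F\circ\Sigma_\tau|\le2\delta .
\end{equation}
Moreover, $f_\tau(a,g)$ does not depend on $\tau_i$ when $g_i=0$.

Let $Y=E_M^{N+1}\times[0,2M]^N$. Let $\mathcal X$ be the space of restrictions
to $Y$ of $B$-valued $C^1$ maps, with norm $\sup_Y|f|+\Lip(f|_Y)$. Since $Y$ is
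a compact convex body, $\Lip(f|_Y)=\sup_Y\|f'\|$, and so $\mathcal X$ is
separable. Define $P_if$ by setting $g_i=0$ in the argument of $f$. These are
commuting bounded projections, and $(f_\tau)$ is a bounded consistent family.

The family is also Borel, by the argument of \cite[Theorem~3.9]{MQ}. Indeed,
each evaluation $\tau\mapsto f_\tau(a,g)$ is Borel by Fubini's theorem, and the
norm of $\mathcal X$ is determined by countably many evaluations. Preimages of
balls are therefore Borel, which suffices by separability.

Apply Lemma~\ref{lem:times}, with $\sigma$ the law of $\tau(\phi)$ under $\mu$.
Choose $n>m$ so that the resulting family $\tilde f_\tau$ depends only on the
intervals of length $2^{-n}$ in $\tau_1,\dots,\tau_N$.

\emph{Step 2: the cylinder map.}
For $\phi\in Z$, consider the norms of the increments of $\phi$ over the dyadic
intervals of length $2^{-n}$ in the $i$th cell. Let $\Delta_i\ge\Delta_i'$ be
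the two largest, counted with multiplicity. Set
\[
  a_i(\phi)=\phi(s_i),\qquad g_i(\phi)=(\Delta_i-\Delta_i'-\delta)^+,\qquad
  \Theta\phi=(a(\phi),g(\phi))\in Y .
\]
The map $a$ is $1$-Lipschitz and the map $g$ is $4$-Lipschitz. If
$g_i(\phi)>0$, the largest increment occurs on a unique interval. Call $\tau$
\emph{compatible} with $\phi$ if $\tau_i$ contains this interval whenever
$g_i(\phi)>0$. Define
\[
  G(\phi)=\tilde f_\tau(\Theta\phi)\qquad
  \text{for any $\tau$ compatible with $\phi$.}
\]
By consistency and the choice of $n$, the value does not depend on which
compatible $\tau$ is used. It depends only on $\phi|_{Q_n}$.

If $\psi$ is sufficiently close to $\phi$, then every $\tau$ compatible with
$\psi$ is compatible with $\phi$. Also, each $\tilde f_\tau$ is within $\delta$
in $\mathcal X$ of a convex combination of the original family. For such $\psi$
we conclude that
\begin{equation}\label{eq:pointwise}
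  |G(\psi)-G(\phi)|\le\sup_\tau|f_\tau(\Theta\psi)-f_\tau(\Theta\phi)|
  +4\delta\|\psi-\phi\|.
\end{equation}
By \eqref{eq:ftau} and the convexity of $Z$, we obtain $\Lip(G)\le7+4\delta$.

\emph{Step 3: behavior near a tame function.}
Let $\phi$ be tame, and write $(a,g)=\Theta\phi$. In the $i$th cell, the
increment over the interval belonging to $\tau_i(\phi)$ has norm at least
$|v_i|-2\delta$. All other increments have norm at most $\delta$. Hence
$\tau(\phi)$ is compatible with $\phi$, and $g_i\ge|v_i|-4\delta$.

Let $(a',g')$ be within $\delta$ of $(a,g)$. Then
$g_i'-\delta\ge|v_i|-6\delta\ge|v_i'|-8\delta$. The outer projection in
\eqref{eq:b} therefore has no effect, and
\begin{equation}\label{eq:bsimple}
  b_i'=a_i'-\Pi_{8\delta}(a_i'-a_{i-1}').
\end{equation}
If $E=\R$, this is the median of $a_i'-8\delta$, $a_{i-1}'$, and
$a_i'+8\delta$. It is a $1$-Lipschitz function of $a'$ alone. Consequently, on
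the ball of radius $\delta/2$ about $\Theta\phi$, every $f_\tau$ is a
$1$-Lipschitz function of its first argument alone. Apply
\eqref{eq:pointwise} at each point of the ball of radius $\delta/8$ about
$\phi$. This shows that $G$ is $(1+4\delta)$-Lipschitz on that ball, and proves
the assertion about $\nu$.

\emph{Step 4: the error.}
Let $\phi$ be c\`adl\`ag and tame, and put $\tau=\tau(\phi)$. The dyadic points
of $[s_{i-1},\bar\tau_i)$ lie in $L_i(\phi)$, and those of $(\bar\tau_i,s_i]$
do not. By right-continuity,
\[
  |\phi-a_{i-1}|\le\delta\ \text{ on }[s_{i-1},\bar\tau_i),\qquad
  |\phi-a_i|\le\delta\ \text{ on }[\bar\tau_i,s_i).
\]
By \eqref{eq:bsimple}, $|b_i-a_i|\le8\delta$. Hence
$\|\Sigma_\tau(\Theta\phi)-\phi\|\le9\delta$, and \eqref{eq:ftau} gives
\[
  |G(\phi)-F(\phi)|\le11\delta+\|\tilde f_\tau-f_\tau\|_{\mathcal X}.
\]
The tame paths thus contribute at most $12\delta$ to the integral. For any
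other c\`adl\`ag path in $E_M$, all the paths $\Sigma_\tau(\Theta\phi)$ take
values in $E_M$. Therefore $|G(\phi)-F(\phi)|\le2M+3\delta\le2M+1$, and these
paths contribute at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take increasing finite-dimensional subspaces of $H$ with dense union, and let
$\pi_k$ be the nearest-point projection onto the ball of radius $k$ in the
$k$th subspace. These maps are $1$-Lipschitz and converge pointwise to the
identity. A c\`adl\`ag path has relatively compact range, so
$\|\pi_k\circ\phi-\phi\|\to0$ and $F(\pi_k\circ\phi)\to F(\phi)$. Apply
Proposition~\ref{prop:local} to the law of $\pi_k\circ\phi$, and compose the
resulting cylinder map with $\pi_k$. Lemma~\ref{lem:smooth} completes the
proof.
\end{proof}

\subsection{Preservation of the constant for real-valued paths}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
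The bound $\Lambda(\sD;B)\ge1$ follows by taking $F(\phi)=\phi(0)y$ with
$|y|=1$ and a law that charges two constant paths. For the reverse bound, the
truncation used above allows us to assume that $\mu$ is carried by paths with
values in $[-M,M]$. Fix $\eta>0$. By Lemma~\ref{lem:tame}, choose $m_0$ so that
the paths that are not $(m_0,\eta)$-tame have $\mu$-measure at most $\eta/M$.

Let $K$ be the set of $\phi\in Z=[-M,M]^Q$ whose total variation is at most
$4M2^{m_0}$. It is convex and compact in the product topology, and its elements
are regulated. Let $\mathcal G$ be the convex set of cylinder maps on $Z$ with
\[
  \Lip(G)\le8,\qquad \int|G-F|\,d\mu\le\eta ,
\]
and put $\Psi(G,\phi)=(\lip G(\phi)-1)^+$. For any probability measure $\nu$ on
$K$ and small $\delta$, Proposition~\ref{prop:local} provides $G\in\mathcal G$
with $\int\Psi(G,\cdot)\,d\nu\le4\delta+7\delta<\eta$. By
Lemma~\ref{lem:minimax}, some $G\in\mathcal G$ satisfies $\lip G<1+\eta$ at
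every point of $K$. Since $K$ is convex, $G$ is $(1+\eta)$-Lipschitz on $K$.

It remains to map $Z$ into $K$ without increasing distances. Choose $n\ge m_0$
so that $G$ depends only on the values on $Q_n$. For a cell $I$ of length
$2^{-m_0}$ and $q\in I\cap Q_n$, put
\[
  \Xi\phi(q)=\min\Bigl\{\max_{q'\in I\cap Q_n,\ q'\le q}\phi(q'),\
  \max_{q'\in I\cap Q_n,\ q'\ge q}\phi(q')\Bigr\}.
\]
At the endpoints of $I$ this equals $\phi(q)$, so adjacent cells give the same
value. Extend $\Xi\phi$ to $Q$ by affine interpolation. On each cell, $\Xi\phi$
is first nondecreasing and then nonincreasing, so its variation there is at
most $4M$. Thus $\Xi$ maps $Z$ into $K$. It is $1$-Lipschitz and uses only the
values on $Q_n$. Hence $G\circ\Xi$ is a $(1+\eta)$-Lipschitz cylinder map.

If a function is monotone on each cell, then $\Xi$ does not change its values
on $Q_n$. An $(m_0,\eta)$-tame $\phi$ is within $\eta$ of such a function:
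replace it by its left endpoint value on $L_i(\phi)$, and by its right endpoint
value on the rest of the cell. Therefore $|\Xi\phi-\phi|\le2\eta$ on $Q_n$ for
tame $\phi$. Using $\Lip(G)\le8$, we obtain
\[
  \int|G\circ\Xi-F|\,d\mu\le\eta+16\eta+16M\cdot\frac\eta M=33\eta .
\]
Extend $G\circ\Xi$ to all paths by truncating the observations at $\pm M$.
Since $\eta$ is arbitrary, Lemma~\ref{lem:smooth} shows that $(F,\mu)$ is
$1$-approximable.
\end{proof}

\section{Applications to adapted approximations}\label{sec:adapted}

We now return to approximations from finitely many past observations. For
Lipschitz functionals of the observed path, the next theorem supplements
\cite[Theorem~4.10]{MQ} with a bound on the Lipschitz constant.

\begin{theorem}\label{thm:adapted}
Let $B\ne\{0\}$ be a real separable Banach space, let $1\le p<\infty$, and let
$(\X,c)$ be one of
\[
  (\sD,1),\qquad(\sD(H),7),\qquad(\sR,\lambda(B^{**})),
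\]
where $\lambda(B^{**})<\infty$ in the last case. Let $U$ be a process with
paths in $\X$. Suppose that $F\colon[0,1]\times\X\to B$ is jointly measurable
and that, for some $L>0$,
\[
  |F(t,\phi)-F(t,\psi)|\le L\sup_{s\le t}|\phi(s)-\psi(s)|,\qquad
  \E\int_0^1|F(t,U)|^p\,dt<\infty .
\]
Then for every $\eps>0$ there are a partition $0=t_0<\dots<t_n=1$ and smooth
$cL$-Lipschitz cylinder maps $G_i$, each using only times among
$t_0,\dots,t_i$, such that
\[
  \E\int_0^1\Bigl|F(t,U)-\sum_{i=0}^{n-1}\1_{(t_i,t_{i+1}]}(t)\,G_i(U)\Bigr|^p
  \,dt\le\eps .
\]
For $\X=\sR$, the conclusion fails for some $F$ and $U$ with every finite
constant $c<\lambda(B^{**})$, whether or not $\lambda(B^{**})$ is finite.
\end{theorem}

\begin{proof}
The function $F(\cdot,\phi)$ is integrable for at least one path. By the
Lipschitz bound, it is integrable for every path. For $h=1/k$, put $F_0=0$ and
\[
  F_j(\phi)=\frac1h\int_{(j-1)h}^{jh}F(s,\phi)\,ds,\qquad1\le j<k .
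\]
Each $F_j$ is measurable and $L$-Lipschitz, and it depends only on the path up
to time $jh$. The delayed averaging operators used here are contractions on
$L^p([0,1];B)$. They converge strongly to the identity, as one checks on
continuous functions. By dominated convergence,
\[
  \E\int_0^1\Bigl|F(t,U)-\sum_{j<k}\1_{(jh,(j+1)h]}(t)\,F_j(U)\Bigr|^p\,dt
  \longrightarrow0\qquad(k\to\infty).
\]

Fix a large $k$, and apply Theorem~\ref{thm:main} to $F_j/L$ and the law of the
stopped process $U_{\cdot\wedge jh}$. This approximates $F_j(U)$ in $L^p$ by a
smooth $cL$-Lipschitz cylinder map of $U_{\cdot\wedge jh}$. As a cylinder map
of $U$, it uses only times up to $jh$ and obeys the same Lipschitz bound.
Adding all these observation times to the partition $\{jh\}$ gives the required
form.

For the last assertion, let $U$ have the law $\mu^*$ from \eqref{eq:extremal},
and put $F(t,\phi)=\1_{\{t>1/2\}}F^*(\phi)$. The hypotheses hold with $L=1$,
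since $F^*$ is bounded and uses only times before $1/2$. If the conclusion held
with constant $c$, then for each $\eps$ one of the maps $G_i$ would satisfy
$\E|G_i(U)-F^*(U)|^p\le2\eps$. Thus $(F^*,\mu^*)$ would be $c$-approximable,
which forces $c\ge\lambda(B^{**})$.
\end{proof}

\begin{remark}[Scope of the results]
Theorem~\ref{thm:adapted} requires only joint measurability. It does not
require $t\mapsto F(t,\cdot)$ to be measurable for a function-space norm, so it
covers point delays such as $F(t,\phi)=\phi((t-r)^+)$. Throughout the paper,
the Lipschitz bounds hold on the whole path space, whereas the error is
measured under a given law. The approximants depend on that law, and no rate of
convergence is asserted. We do not know the optimal constant in
Theorem~\ref{thm:main}(ii), even for $H=\R^2$. The proof of (i) uses the order
of $\R$ in the median formula and in the definition of $\Xi$.
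\end{remark}

\end{document}
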